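# Optimal predictive random sets for sub-model assertions in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inferential model (IM) for linear regression judges each sub-model through a coordinate projection of one predictive random set. We ask which random set makes all these projections small. For every design and every weighting of the sub-models, we prove a Neyman–Pearson lemma whose likelihood ratio is a convex function. It yields nested convex focal elements that are optimal at all significance levels below a critical one. For orthogonal designs with known variance and product weights, we solve the problem at every level. The optimum is a hyper-cube on one side of a sharp threshold and a rounded cube on the other. Finally, with known variance and any design, we determine the least log-volume of a valid post-selection region for $k$ coefficients up to $O(\sqrt k)$. One random set is first-order optimal for all large $k$ at once.

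## 1 Introduction

### 1.1 Background

A regression with $p$ predictors has $2^p$ sub-models, and an analyst wants to know which of them the data rule out. In the IM framework of Martin and Liu (2013), these questions are answered together by predicting the estimation error with a random set. Many random sets give valid answers, so the choice among them rests on efficiency.

Martin, Xu, Zhang and Liu (2014) posed the problem of choosing one random set for all sub-model assertions, and proposed a random hyper-cube. Their Theorem 3 first reduces the search to boxes. Its proof assumes that a focal element which supports a union of assertions supports one of them. This step fails: a disc can miss a point even though its two projections contain that point's coordinates. So the question of the best shape remains.

Related optimality results use other criteria. Raner (2026) obtains an optimal radial IM for a Gaussian mean under radial penalties. Naiman (1984) studies the average width of simultaneous intervals, which involves only one-dimensional projections. Tardivel et al. (2021) minimize the full volume among boxes, and Klaassen (2021) gives regions whose full volume is exponentially smaller than the cube's.

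Projections of all dimensions matter in post-selection inference (Berk et al., 2013). Kuchibhotla et al. (2018) construct regions for all sub-models and compare methods by volume. With fixed covariates, their regions are linear images of projections of a cube. To our knowledge, neither the optimal shape nor the least possible volume has been determined.

### 1.2 Lack of efficiency: an illustration

Suppose that $\hat\theta\sim\mathsf N_p(\theta,I)$, and that a 95% region for $\theta$ will be projected onto $k=p/10$ coordinates chosen after seeing the data. Call the $k$th root of the projected volume its *width*, and let $p\to\infty$.

The hyper-cube has width about $2\sqrt{2\log p}$, which diverges. Scheffé's ball has limiting width $\sqrt{20\pi e}\approx13.07$. Between them lie the *rounded cubes*
$$\Big\{u:\sum_{j=1}^p(u_j^2-t^2)_+\le r\Big\}.\tag{1}$$
Their projections have volume at most $e^{r/2}\{\int e^{-(x^2-t^2)_+/2}dx\}^k$. With $t\approx2.50$, and $r$ set for 95% coverage, this gives limiting width $6.39$. Section 4.3 shows that no valid procedure has a smaller worst-case limit.

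### 1.3 Main contributions

First, we characterize the optimal predictive random set for an arbitrary design and arbitrary weights on the sub-models. Our efficiency criterion is a submodular set function, so the theory of Huber and Strassen (1973) suggests that it has a generalized likelihood ratio. The new fact is that this ratio is *convex* (Theorem 1). For the volume criterion, its level sets are minimax among all confidence procedures, also when the variance is unknown (Theorem 2).

Second, for orthogonal designs we find the optimum in closed form. We also give a necessary and sufficient condition for it to be the hyper-cube (Theorem 3).

Third, for every design, we show that the least volume for $k$ selected coefficients is governed by the largest entropy that selection can give to $k$ estimation errors (Theorem 4). We evaluate this entropy for orthogonal designs, which turn out to be least favorable to first order (Theorem 5). For well-conditioned designs the optimal width has order $\sqrt{\log(ep/k)}$, against $\sqrt{\log p}$ for the cube.

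### 1.4 Outline of the paper

Section 2 defines the efficiency criterion and Section 3 gives the general theory. Section 4 treats orthogonal designs and post-selection inference. Section 5 lists what remains open, and the longer proofs are in the Appendix.

## 2 IMs for regression

### 2.1 Association and predictive random sets

Consider a Gaussian linear model with $n$ observations, an intercept, and a centered $n\times p$ design $X$ of full rank. Let $\theta$ be the coefficient vector, scaled so that each coordinate of its least-squares estimator $\hat\theta$ has variance $\sigma^2$. As in Martin et al. (2014), we work with the association
$$\hat\theta=\theta+\hat\sigma U,\qquad U\sim\mathsf P_U=\mathsf t_p(0,L;\nu).$$
Here $L$ is a positive definite correlation matrix and $\nu=n-p-1\ge1$. We write $\nu=\infty$ for the case of known variance, where $\hat\sigma=\sigma=1$ and $\mathsf P_U=\mathsf N_p(0,L)$. For $K\subseteq\{1,\dots,p\}$, let $\pi_Ku=u_K$. Let $f$ and $f_K$ be the densities of $U$ and $U_K$.

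We describe a predictive random set by its nested focal elements $S_\alpha$, with $\mathsf P_U(S_\alpha)\ge1-\alpha$. The plausibility region is $\hat\theta-\hat\sigma S_\alpha$. With $T=\hat\theta/\hat\sigma$, the sub-model $\{\theta_K=0\}$ meets this region if and only if $T_K\in\pi_KS_\alpha$.

### 2.2 IM efficiency

Fix a non-empty collection $\mathcal K$ of non-empty index sets, with weights $w_K>0$. The *risk* of a Borel set $S$ is
$$R(S)=\sum_{K\in\mathcal K}w_K\int_{\pi_KS}q_K(y)\,dy.$$
Projections of Borel sets are analytic, hence Lebesgue measurable. We allow two choices of $q_K$.

- **(V)** $q_K\equiv1$ and $1\le\nu\le\infty$. Then $R$ is a weighted sum of volumes of projected plausibility regions, in units of $\hat\sigma$.
- **(P)** $\nu=\infty$ and $q_K=f_K*\Pi_K$, for arbitrary probability measures $\Pi_K$ on $\mathbb R^K$. The $K$th integral is the probability of retaining $\{\theta_K=0\}$, averaged over alternatives $\theta_K\sim\Pi_K$.

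By the identity of Pratt (1961), (V) is the version of (P) in which alternatives are weighted by Lebesgue measure. The weights specify where power is wanted, and validity does not depend on them.

**Definition 1.** A set is *optimal at level* $\alpha$ if it minimizes $R$ among all Borel sets $S$ with $\mathsf P_U(S)\ge1-\alpha$.

## 3 General optimality results

### 3.1 A convex likelihood ratio

If $\mathcal K$ contains only the full index set, then $R$ is a measure and the Neyman–Pearson lemma applies. In general $R$ is not additive, but a likelihood ratio still exists.

**Theorem 1.** *In cases (V) and (P), there is a unique convex function $\Lambda:\mathbb R^p\to(0,\infty)$ such that*
$$R(S)\ge\int_S\Lambda\,d\mathsf P_U\quad\text{for all Borel }S,\tag{2}$$
*with equality for $S=\{\Lambda\le\eta\}$ and every $\eta>0$. If $\nu=\infty$, then $\log\Lambda$ is convex.*

*Proof.* See Appendix A.1. ∎

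The proof constructs a rule that selects $\hat K\in\mathcal K$ after seeing $U$ and is least favorable for the risk. The theorem suggests the predictive random set
$$\mathcal S^\star=\{u:\Lambda(u)\le\Lambda(U)\},\qquad U\sim\mathsf P_U.$$

### 3.2 Optimality and balance

Put $\alpha_\star=\mathsf P_U(\Lambda>\inf\Lambda)$.

**Corollary 1.** *For $0<\alpha<\alpha_\star$, some level set $S^\star_\alpha=\{\Lambda\le\eta_\alpha\}$ has probability $1-\alpha$. It is the unique optimal set at level $\alpha$, up to null sets. These sets are closed, convex and nested. In case (V), with $k=\min_{K\in\mathcal K}|K|$,*
$$\alpha_\star\ge\frac{k^2}{k^2+2p}.$$

*Proof.* For $\eta>\inf\Lambda$, the set $\{\Lambda=\eta\}$ lies in the boundary of a convex set and so is null. Hence $\eta_\alpha$ exists. By (2),
$$R(S)-\eta\,\mathsf P_U(S)\ge\int_S(\Lambda-\eta)\,d\mathsf P_U\ge-\mathsf E\{\eta-\Lambda(U)\}_+.\tag{3}$$
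For $\eta=\eta_\alpha$, both inequalities are equalities at $S^\star_\alpha$. The second is strict unless $S=S_\alpha^\star$ almost everywhere. This proves optimality and uniqueness.

For the last claim, suppose $x=1-\alpha_\star>0$, and let $S_0$ be the set on which $\Lambda$ attains its minimum $\eta_0$. For $0<s\le1$,
$$\eta_0\mathsf P_U(sS_0)\le R(sS_0)\le s^kR(S_0)=s^k\eta_0x.$$
Write $U=L^{1/2}Z/V$, where $Z\sim\mathsf N_p(0,I)$ is independent of $V=\hat\sigma/\sigma$. Differentiating at $s=1$ and applying Cauchy–Schwarz gives
$$kx\le\mathsf E\big[(p-\|Z\|^2)1\{U\in S_0\}\big]\le\sqrt{2p\,x(1-x)},$$
which rearranges to the bound. ∎

By uniqueness, $\Lambda$ is invariant under every invertible linear map that preserves both $\mathsf P_U$ and $R$. This is the form of balance that optimality implies. In particular, $\Lambda$ is even in case (V). General signed permutations need not preserve $\mathsf P_U$ when the design is correlated.

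### 3.3 Comparison with all valid procedures

In case (V), nothing is gained in the worst case by leaving the class of predictive random sets.

**Theorem 2.** *In case (V), let $C$ be a jointly measurable, possibly randomized confidence set for $\theta$, with coverage at least $1-\alpha$ at all parameter values. Then, for every $\eta>0$,*
$$\sup_{\theta,\sigma}\mathsf E\,R(C/\hat\sigma)\ge\eta(1-\alpha)-\mathsf E\{\eta-\Lambda(U)\}_+.$$
*For $\alpha<\alpha_\star$ and $\eta=\eta_\alpha$, the region $\hat\theta-\hat\sigma S^\star_\alpha$ attains this bound.*

*Proof.* See Appendix A.2. ∎

For $\alpha\ge\alpha_\star$, the bound with $\eta=\min\Lambda$ is attained by randomizing between the smallest non-empty level set and the empty set. So the minimax risk is identified at every level.

## 4 Model uncertainty in regression

### 4.1 Optimal IM for an orthogonal design

Take $L=I$ and $\nu=\infty$, and give every non-empty $K$ the weight $w_K=\lambda^{|K|}$, with $\lambda>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose $q_K(y)=\prod_{j\in K}q(y_j)$, where either $q\equiv1$ or $q=\varphi*\Pi$ for a symmetric probability measure $\Pi\ne\delta_0$.

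The ratio $B=q/\varphi$ is even and log-convex, and it increases strictly to infinity on $[0,\infty)$. So there is a unique $t>0$ with
$$\lambda\int_{-t}^t\{B(t)-B(x)\}\varphi(x)\,dx=1.\tag{4}$$
Define
$$D(u)=\sum_{j=1}^p\{\log B(u_j)-\log B(t)\}_+,$$
and let $c=c_\alpha$ solve $\{2\Phi(c)-1\}^p=1-\alpha$.

**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(a) If $c\ge t$, the optimal set is $\{D\le r\}$, with $r\ge0$ chosen to give probability $1-\alpha$. It is unique up to null sets.*

*(b) If $c<t$, the hyper-cube $[-c,c]^p$ is optimal.*

*These sets are nested over all levels. For $p\ge2$, the hyper-cube is optimal if and only if*
$$\lambda\int_{-c}^c\{B(c)-B(x)\}\varphi(x)\,dx\le1.\tag{5}$$

*Proof.* See Appendix A.3. ∎

Condition (5) fails for all sufficiently small $\alpha$. When it fails and $p\ge2$, every valid box has strictly larger risk than $\{D\le r\}$. So the restriction to boxes does lose efficiency.

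### 4.2 IM output and its interpretation

If $q\equiv1$ or $\Pi$ is normal, then $D$ is proportional to
$$\sum_j(u_j^2-t^2)_+=\max_J\{\|u_J\|^2-t^2|J|\}.$$
The optimal sets in Theorem 3(a) are then the rounded cubes (1), which are contours of a penalized likelihood ratio. When $\|T_K\|_\infty>t$, the plausibility of the sub-model is
$$\mathsf{pl}(\theta_K=0)=\mathsf P_U\Big\{\sum_{j=1}^p(U_j^2-t^2)_+\ge\sum_{j\in K}(T_j^2-t^2)_+\Big\}.$$
Otherwise it equals the hyper-cube plausibility. Thus several moderately large omitted effects can together refute a sub-model that none of them refutes alone.

Statistics of this kind are familiar. Censored likelihood ratios go back to Huber (1965), and Zhang et al. (2020) use soft thresholding to combine p-values. Martin et al. (2025) build IMs from penalized likelihoods under partial prior information. Theorem 3 adds exact optimality for the simultaneous problem, with the threshold determined by (4).

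*Toy example.* Martin et al. (2014) consider $p=2$ with $\Pi=\mathsf N(0,v)$ and $v=1,10,100$. For $\lambda=1$ and $\alpha=0.05$, the left side of (5) is about $1.5$, $2.4$ and $0.98$, respectively. The square is optimal only in the last case.

### 4.3 On post-selection inference

Regions $C_K$ for the vectors $\theta_K$ are valid after arbitrary selection exactly when they cover simultaneously (Kuchibhotla et al., 2018, Theorem 3.1). They then contain the projections of the confidence set $\{\theta:\theta_K\in C_K\text{ for all }K\}$. So it suffices to study projections.

Let $\nu=\infty$ and let $L$ be arbitrary. Write $h$ for differential entropy, and define
$$h_k=\sup_{\hat K}\,h(U_{\hat K}\mid\hat K),$$
where the supremum is over all random $k$-element index sets $\hat K$, jointly distributed with $U$. Put $\delta_k(x)=2\sqrt{kx}+2x$.

**Theorem 4.** *(a) For every $k$, every confidence set $C$ as in Theorem 2 satisfies*
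$$\sup_\theta\max_{|K|=k}\mathsf E_\theta\operatorname{vol}(\pi_KC)\ge\frac{1-\alpha}8\exp\Big\{h_k-\delta_k\Big(\log\frac2{1-\alpha}\Big)\Big\}.$$

*(b) There is a predictive random set with symmetric convex focal elements such that, for all $\alpha\in(0,1)$ and all $k$,*
$$\max_{|K|=k}\operatorname{vol}(\pi_KS_\alpha)\le2\exp\Big\{h_k+\delta_k\Big(\log\frac{k(k+1)}\alpha\Big)\Big\}.$$
*If only one size $k$ is of interest, the factor $k(k+1)$ can be omitted.*

*Proof.* See Appendix A.4. ∎

So the least log-volume is $h_k+O(\sqrt k)$, with a constant depending only on $\alpha$. A single IM attains the optimal width up to a factor $1+O(\sqrt{\log(ek)/k})$, uniformly in $p$ and $L$.

To evaluate $h_k$, take $\kappa\in(0,1]$ and let $t\ge0$ solve $2t\varphi(t)+2\Phi(-t)=\kappa$. Then $g_\kappa=\min\{\varphi,\varphi(t)\}/\kappa$ is a probability density, with entropy
$$H(\kappa)=\log\frac\kappa{\varphi(t)}+\frac12-\frac{t^2\Phi(-t)}\kappa.$$

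**Theorem 5.** *Let $\tau$ be the smallest eigenvalue of $L$. For $1\le k\le p$,*
$$kH(k/p)+\frac k2\log\tau-\sqrt k\ \le\ h_k\ \le\ kH(k/p).$$

*Proof.* See Appendix A.5. ∎

As $k\to\infty$, the width $\{1+o(1)\}e^{H(k/p)}$ is therefore attainable for every design, and it cannot be improved for an orthogonal one. As $\kappa\to0$, we have $e^{H(\kappa)}\sim2\sqrt{2\log(1/\kappa)}$. The table gives limiting widths for $L=I$.

| $k/p$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Optimal | 4.13 | 5.03 | 6.39 | 7.82 |
| Scheffé's ball | 4.13 | 5.84 | 13.07 | 41.33 |
| Hyper-cube | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The results also cover the model-dependent targets $(X_K^\top X_K)^{-1}X_K^\top\mathsf EY$ of Berk et al. (2013). Scale the columns of $X$ to unit length, and take $\hat\theta=X^\top Y$ and $L=X^\top X$. Each target is then a linear image of $\theta_K$, and volumes change by the known factor $1/\det(X_K^\top X_K)$.

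## 5 Discussion

The best shape for a predictive random set depends on how many coefficients the assertions of interest involve. For orthogonal designs, the hyper-cube is optimal when joint assertions carry little weight, and (5) says exactly how little.

Several questions remain. For a general design and $\alpha>\alpha_\star$, we have not identified the best non-randomized set. The construction of $\Lambda$ uses one function for each $K\in\mathcal K$, so it is not an efficient algorithm. In case (P), optimality is among predictive random sets, a class that excludes step-down tests.

Section 4 assumes known variance. For the sets in Theorem 4(b), dividing by the lower $\alpha$-quantile of $\hat\sigma/\sigma$ gives coverage at least $1-2\alpha$ with unknown variance. This multiplies the width by $1+O(\nu^{-1/2})$. We do not have a closed-form Student version of Theorem 3.

## A Proofs

### A.1 Proof of Theorem 1

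We use two facts about a marginal $\bar F(x)=\int_{\mathbb R^d}F(x,z)\,dz$ of a function $F\ge0$.

- If $F$ is log-concave, so is $\bar F$ (Prékopa, 1973).
- If $F^{-1/\gamma}$ is convex, with $\gamma>d$ and infinite values allowed, then $\bar F^{-1/(\gamma-d)}$ is convex (Borell, 1975; Brascamp and Lieb, 1976).

The idea of carrying convexity through a regularized fixed-point iteration appears, for optimal transport, in Fathi et al. (2020).

Put $g_K=w_Kq_K$, which is continuous and positive. If $\nu=\infty$, then $f(u)/g_K(u_K)$ is log-concave. In case (P), this holds because $f/f_K$ is log-concave and $q_K/f_K$ is a mixture of exponentials of affine functions. If $\nu<\infty$, then $(f/g_K)^{-1/(p+1)}$ is convex, being a multiple of
$$\Big(\sqrt{1+u^\top L^{-1}u/\nu}\Big)^{(\nu+p)/(p+1)}.$$
Let $\chi(s)=e^s$ if $\nu=\infty$, and $\chi(s)=s_+$ otherwise.

*Step 1: a regularized equation.* Fix an integer $m\ge1$, and let $\Omega=[-m,m]^p$ and $N=|\mathcal K|$. Assign the numbers $(i-\frac12)/N$, $1\le i\le N$, to the members of $\mathcal K$, and call them $a_K$. For $\xi\in[0,1]$, put
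$$e_K(\xi)=(2a_K\xi-a_K^2)/m.$$
These affine functions have distinct slopes and differ by at most $1/m$. Each is the largest on an interval of length $1/N$.

Let $v=(v_K)$ be a family of bounded Borel functions on the cubes $\pi_K\Omega$. Writing $u=(y,z)$ with $y=u_K$, define
$$G^v_K(y,s)=\int_0^1\!\!\int_{\pi_{K^c}\Omega}\frac{f(u)}{g_K(y)}\,1\{v_J(u_J)+e_J(\xi)\le s+e_K(\xi)\ \ \forall J\ne K\}\,dz\,d\xi.$$
For fixed $u$ and $s$, ties occur at only finitely many $\xi$. Hence $s\mapsto\chi(s)G_K^v(y,s)$ is continuous. It increases from $0$ to $\infty$, strictly so where it is positive. Let $(\Gamma v)_K(y)$ be the unique $s$ at which it equals one. Increasing $v$ decreases $G^v_K$, so $\Gamma$ preserves order.

The map $\Gamma$ also preserves convexity. If all $v_J$ are convex, the indicator above is that of a convex set in $(y,s,z,\xi)$.

- For $\nu=\infty$, the first fact shows that $G^v_K$ is log-concave. The epigraph of $(\Gamma v)_K$ is then the convex set $\{-\log G_K^v(y,s)\le s\}$.
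- For $\nu<\infty$, apply the second fact with $\gamma=p+1$ and $d=p-|K|+1$. It shows that $(G_K^v)^{-1/|K|}$ is convex, and hence so is $1/G^v_K$. The epigraph is the convex set $\{1/G_K^v(y,s)\le s\}$.

If every $v_J$ equals the constant $s$, then
$$G^v_K(y,s)=\frac1{Ng_K(y)}\int_{\pi_{K^c}\Omega}f(y,z)\,dz.$$
This does not depend on $s$ and lies between two positive constants. So there are constants $s_-<s_+$ with $\Gamma s_-\ge s_-$ and $\Gamma s_+\le s_+$. The iterates $\Gamma^is_-$ therefore increase to a bounded convex family $v$. Since ties have measure zero, dominated convergence gives
$$\chi(v_K(y))\,G_K^v(y,v_K(y))=1.\tag{6}$$
Because $G_K^v\le f_K/g_K$, it follows that $\chi(v_K)\ge g_K/f_K$.

*Step 2: a selection rule.* Let $\xi$ be uniform on $[0,1]$ and independent of $U$. On $\{U\in\Omega\}$, let $\hat K$ maximize $v_K(U_K)+e_K(\xi)$. Put
$$b_m(u)=\max_Kv_K(u_K),\qquad\tilde b_m=v_{\hat K}(U_{\hat K}).$$
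Then $b_m$ is convex and $b_m(U)-1/m\le\tilde b_m\le b_m(U)$. Equation (6) says that, on $\pi_K\Omega$,
$$\Pr(U\in\Omega,\ \hat K=K,\ U_K\in dy)=\frac{g_K(y)}{\chi(v_K(y))}\,dy.\tag{7}$$
Now $U\in S$ implies $U_{\hat K}\in\pi_{\hat K}S$. Also, $\pi_K\{b_m\le s\}\subseteq\{v_K\le s\}$. So (7) gives
$$\mathsf E[\chi(\tilde b_m);\,U\in S\cap\Omega]\le R(S),\tag{8}$$
$$R(\{u\in\Omega:b_m(u)\le s\})\le\mathsf E[\chi(\tilde b_m);\,U\in\Omega,\ \tilde b_m\le s].\tag{9}$$

*Step 3: the limit.* Fix a closed ball $Q$ and let $m$ be large. The bound $\chi(b_m)\ge g_K/f_K$ bounds $b_m$ below on $Q$, uniformly in $m$. Since $s\le\chi(s)$, inequality (8) gives $\int_Qb_m\,d\mathsf P_U\le R(Q)+1$. Thus the $b_m$ are bounded in $L^1$ on every ball. Being convex, they are locally uniformly bounded, and a subsequence converges locally uniformly to a finite convex function $b$.

Put $\Lambda=\chi(b)$. It has the stated convexity properties, and
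$$\Lambda(u)\ge g_K(u_K)/f_K(u_K)>0,\qquad K\in\mathcal K.\tag{10}$$
Along the subsequence, $\tilde b_m\to b(U)$ almost surely. So (8) and Fatou's lemma give (2).

Let $\eta=\chi(s)>0$ and $s'>s$. For large $m$ in the subsequence, $\{\Lambda\le\eta\}\cap Q\subseteq\{b_m\le s'\}$. The integrands in (9) are bounded, so the reverse Fatou lemma gives
$$R(\{\Lambda\le\eta\}\cap Q)\le\mathsf E[\Lambda(U);\,b(U)\le s'].$$
Letting $s'\downarrow s$ and $Q\uparrow\mathbb R^p$ proves equality in (2) for level sets.

*Step 4: uniqueness.* Suppose $\Lambda'$ also satisfies the theorem. By (3), both $\{\Lambda\le\eta\}$ and $\{\Lambda'\le\eta\}$ minimize $R-\eta\mathsf P_U$. Again by (3), every minimizer lies in $\{\Lambda\le\eta\}$ up to a null set. As $\eta$ is arbitrary, $\Lambda\le\Lambda'$ almost everywhere. Symmetry and continuity give $\Lambda=\Lambda'$. ∎

### A.2 Proof of Theorem 2

We use the standard Hunt–Stein averaging argument. The set $S=(\hat\theta-C)/\hat\sigma$ satisfies $R(S)=R(C/\hat\sigma)$. By (3), it suffices to show that $\sup_{\theta,\sigma}\mathsf E\,\mathsf P_U(S)\ge1-\alpha$.

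Let $\psi(x,s,u)$ be the conditional probability that $x-su\in C$, given the sufficient statistic $(\hat\theta,\hat\sigma)=(x,s)$. The coverage is $\mathsf E\psi(\hat\theta,\hat\sigma,U)$. On the other hand, $\mathsf E\,\mathsf P_U(S)=\mathsf E\psi(\hat\theta,\hat\sigma,U')$, where $U'$ is an independent copy of $U$.

Draw $\log\sigma$ uniformly from $[-a,a]$ and, independently, $\theta$ uniformly from $[-a',a']^p$. If $\nu=\infty$, keep $\sigma=1$. Given $(U,V,\sigma)$, the vector $\hat\theta$ is uniform on a translate of the cube. Given $(U,V)$, the variable $\log\hat\sigma$ is uniform on a translate of the interval.

Let $a'\to\infty$ and then $a\to\infty$. The total variation distance between the laws of $(\hat\theta,\hat\sigma,U)$ and $(\theta,\sigma,U)$ tends to zero. The same holds with $U'$ in place of $U$, and $(\theta,\sigma,U')$ has the same law as $(\theta,\sigma,U)$. So the two averaged expectations differ by $o(1)$, and the first is at least $1-\alpha$. ∎

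### A.3 Proof of Theorem 3

Put $W_\lambda(S)=1+R(S)$ for non-empty $S$, and $W_\lambda(\varnothing)=0$. The added constant is the term for $K=\varnothing$.

(a) By (4), $\rho=\lambda\{B(t)-B\}_+\varphi$ is a probability density supported on $[-t,t]$. Also, $\rho+\lambda q=\lambda\max\{B,B(t)\}\varphi$. Expanding the product over coordinates gives
$$\{\lambda B(t)\}^p\int_Se^D\,d\mathsf P_U=\sum_{K}\lambda^{|K|}\int_S\prod_{j\in K}q(u_j)\prod_{j\notin K}\rho(u_j)\,du\le W_\lambda(S),$$
since $S\subseteq\pi_KS\times\mathbb R^{K^c}$. For $S=\{D\le r\}$ there is equality, because $S$ contains $\pi_KS\times[-t,t]^{K^c}$.

The only atom of $D(U)$ is at zero, and its mass is at most $1-\alpha$ when $c\ge t$. So the required $r$ exists. The Neyman–Pearson lemma, applied to $e^D$, gives optimality and uniqueness.

(b) Let $\mu>\lambda$ be the weight for which the solution of (4) is $c$, and put $x_0=\int_{-c}^cq$. By part (a), every $S$ of probability at least $1-\alpha$ satisfies
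$$W_\mu(S)\ge(1+\mu x_0)^p.$$
We transfer this to $\lambda$ by a projection inequality in the spirit of Loomis and Whitney (1949) and Frankl et al. (1988). Set
$$\gamma=\frac{\lambda(1+\mu x_0)}{\mu(1+\lambda x_0)}\in(0,1),\qquad A=\frac{1+\lambda x_0}{(1+\mu x_0)^\gamma}.$$
The line $1+\lambda x$ is tangent at $x_0$ to the concave function $A(1+\mu x)^\gamma$, and so lies above it. We claim that every analytic set $S\subseteq\mathbb R^p$ of finite risk satisfies
$$W_\lambda(S)\ge A^pW_\mu(S)^\gamma.\tag{11}$$

This is trivial if $p=0$ or $S$ is empty. Otherwise, let $S'$ be the projection that forgets the last coordinate, and let $S_z\subseteq S'$ be the section at $u_p=z$. By Fubini's theorem,
$$W_\lambda(S)=W_\lambda(S')+\lambda\int W_\lambda(S_z)q(z)\,dz,$$
and likewise for $\mu$. Write $a=W_\mu(S')$, $a_z=W_\mu(S_z)\le a$ and $x=\int(a_z/a)q(z)\,dz$. By induction and the inequality $(a_z/a)^\gamma\ge a_z/a$,
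$$W_\lambda(S)\ge A^{p-1}a^\gamma(1+\lambda x)\ge A^p\{a(1+\mu x)\}^\gamma=A^pW_\mu(S)^\gamma.$$
This proves (11). Hence every $S$ of probability at least $1-\alpha$ has
$$W_\lambda(S)\ge(1+\lambda x_0)^p=W_\lambda([-c,c]^p).$$

The sets in (a) and (b) are nested because $\{D\le0\}=[-t,t]^p$. Condition (5) is equivalent to $c\le t$. If $c>t$, then $r>0$. Choose $s>t$ with $\log\{B(s)/B(t)\}=r$. For $p\ge2$, the convex body $\{D\le r\}$ contains $s$ times each coordinate vector but not $(s,\dots,s)$. It is therefore not a box, and uniqueness in (a) excludes the cube. ∎

### A.4 Proof of Theorem 4

Fix $k$. Theorem 5, proved independently below, shows that $h_k$ is finite. For a strictly positive probability vector $w$ on the $k$-element sets, let $\Lambda_w=e^{\ell_w}$ be given by Theorem 1 in case (V). By (10), $\ell_w$ is bounded below and tends to infinity with $\|u\|$. Define
$$I_K(\ell)=\int\sup\{e^{-\ell(u)}:u_K=y\}\,dy.$$
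This functional is convex in $\ell$, and
$$\operatorname{vol}(\pi_K\{\ell\le s\})\le e^sI_K(\ell).\tag{12}$$

**Lemma 1.** *We have $\sum_Kw_KI_K(\ell_w)\le1$. If $\hat K$ is any random $k$-element set with marginal law $w'$, then*
$$h(U_{\hat K}\mid\hat K)-\sum_Kw'_K\log\frac{w'_K}{w_K}\le\mathsf E\ell_w(U)\le h_k.$$

*Proof.* By the layer-cake formula and Theorem 1,
$$\sum_Kw_KI_K(\ell_w)\le\int_0^\infty R(\{\Lambda_w\le\eta\})\frac{d\eta}{\eta^2}=\int_0^\infty\mathsf E[\Lambda_w;\Lambda_w\le\eta]\frac{d\eta}{\eta^2}=1.$$
Thus $(K,y)\mapsto w_K\sup_{u_K=y}e^{-\ell_w(u)}$ is a sub-probability density. Comparing it with the law of $(\hat K,U_{\hat K})$ by Gibbs' inequality gives the lower bound.

For the upper bound, use the rule $\hat K$ from Step 2 of Appendix A.1, extended by a fixed set $K_0$ outside $\Omega$. Let $p_m=\mathsf P_U(\Omega)$. Given $U\in\Omega$, equation (7) says that $(\hat K,U_{\hat K})$ has density $w_Ke^{-v_K(y)}/p_m$. Taking expected logarithms and dropping a non-negative relative entropy gives
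$$\mathsf E[\tilde b_m\mid U\in\Omega]\le h(U_{\hat K}\mid\hat K,\,U\in\Omega)-\log p_m.$$
Given $U\notin\Omega$, the density of $U_{K_0}$ is at most $\|f_{K_0}\|_\infty/(1-p_m)$. Since conditioning reduces entropy,
$$h_k\ge p_m\,h(U_{\hat K}\mid\hat K,\,U\in\Omega)+(1-p_m)\log\frac{1-p_m}{\|f_{K_0}\|_\infty}.$$
Therefore $\limsup_m\mathsf E[\tilde b_m;U\in\Omega]\le h_k$. The $\tilde b_m$ are uniformly bounded below, because $e^{v_K}\ge w_K/\|f_K\|_\infty$. Fatou's lemma completes the proof. ∎

The next lemma shows that $\ell_w(U)$ fluctuates on the scale $\sqrt k$, whatever the value of $p$. It is an analogue of the concentration of information for log-concave densities (Bobkov and Madiman, 2011).

**Lemma 2.** *For $|a|\le\frac12$, we have $\mathsf E\exp[a\{\ell_w(U)-\mathsf E\ell_w(U)\}]\le e^{ka^2}$.*

*Proof.* Drop the subscript $w$. Let $U'$ be an independent copy of $U$, and put $U_r=rU+\sqrt{1-r^2}\,U'$ for $0<r<1$. The risk is translation invariant and homogeneous of degree $k$. Applying (2) conditionally on $U'$ gives
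$$\mathsf E[\Lambda(U);\Lambda(U_r)\le\eta]\le r^{-k}R(\{\Lambda\le\eta\})=r^{-k}\,\mathsf E[\Lambda(U);\Lambda(U)\le\eta].$$

Let $\ell_M=\min(\ell,M)$, a bounded Lipschitz function. Let $\psi(\eta)=\min(\eta,e^M)^a/\eta$, which decreases continuously to zero. Integrating the last display against $-d\psi(\eta)$ gives
$$\mathsf E[\Lambda(U)\psi(\Lambda(U_r))]\le r^{-k}\,\mathsf Ee^{a\ell_M}.$$
The pair $(U,U_r)$ is exchangeable, so
$$\tfrac12\mathsf E\big[\{\Lambda(U)-\Lambda(U_r)\}\{\psi(\Lambda(U_r))-\psi(\Lambda(U))\}\big]\le(r^{-k}-1)\,\mathsf Ee^{a\ell_M}.$$
The integrand on the left is non-negative, and $\Lambda$ is differentiable almost everywhere. As $r\uparrow1$, we have $(U_r-U)/\sqrt{1-r}\to\sqrt2\,U'$. Divide by $1-r$ and apply Fatou's lemma on $\{\ell<M\}$ to get
$$(1-a)\,\mathsf E\big[e^{a\ell_M}\nabla\ell_M^\top L\nabla\ell_M\big]\le k\,\mathsf Ee^{a\ell_M}.$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for bounded Lipschitz $g$,
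$$\mathsf E[ge^g]-\mathsf Ee^g\log\mathsf Ee^g\le\tfrac12\mathsf E[e^g\nabla g^\top L\nabla g].$$
Following Herbst's argument, take $g=a\ell_M$. For $0<|a|\le\frac12$ this gives
$$\frac d{da}\Big\{\frac1a\log\mathsf Ee^{a\ell_M}\Big\}\le\frac k{2(1-a)}\le k.$$
The expression in braces tends to $\mathsf E\ell_M$ as $a\to0$. Integrating proves the lemma for $\ell_M$. Finally, let $M\to\infty$, using that $\ell$ is bounded below and is integrable by Lemma 1. ∎

Chernoff's bound, with $|a|=\min\{\frac12,\sqrt{x/k}\}$, shows that each of the two events $\pm(\ell_w-\mathsf E\ell_w)>\delta_k(x)$ has probability at most $e^{-x}$.

*Proof of (a).* Choose $\hat K$ with $h(U_{\hat K}\mid\hat K)\ge h_k-\log2$. Let $w$ be the average of its law and the uniform law. Lemma 1 gives $\mathsf E\ell_w\ge h_k-\log4$. Set
$$\log\eta=\mathsf E\ell_w-\delta_k\Big(\log\frac2{1-\alpha}\Big).$$
Then $\mathsf P_U(\Lambda_w<\eta)\le(1-\alpha)/2$, so the bound in Theorem 2 is at least $\eta(1-\alpha)/2$. A maximum over $K$ is at least the $w$-average, which proves (a).

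*Proof of (b).* Let $\mathcal L$ be the convex hull of the functions $\ell_w$. Its members are even and convex. By the two lemmas and convexity of the exponential, each satisfies $\mathsf Ee^{a\ell}\le e^{ah_k+ka^2}$ for $0\le a\le\frac12$. Hence
$$\mathsf P_U\{\ell>h_k+\delta_k(x)\}\le e^{-x},\qquad\ell\in\mathcal L.$$

We claim that some $\ell^{(k)}\in\mathcal L$ has $I_K(\ell^{(k)})<2$ for all $|K|=k$. Suppose not. The vectors that dominate $(I_K(\ell))_K$ for some $\ell\in\mathcal L$ form a convex set disjoint from $\{x:x_K<2\text{ for all }K\}$. Separation gives a probability vector $w'$ with $\sum_Kw'_KI_K(\ell)\ge2$ for all $\ell\in\mathcal L$. Let $w$ be $\frac23w'$ plus $\frac13$ times the uniform law. Lemma 1 gives $\sum_Kw'_KI_K(\ell_w)\le\frac32$, a contradiction.

Now define
$$S_\alpha=\bigcap_{k=1}^p\Big\{\ell^{(k)}\le h_k+\delta_k\Big(\log\frac{k(k+1)}\alpha\Big)\Big\}.$$
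These sets are closed, symmetric, convex and nested. They have probability at least $1-\alpha$, because $\sum_k1/\{k(k+1)\}\le1$. The volume bound follows from (12). For a single $k$, use only the $k$th set, with $x=\log(1/\alpha)$. ∎

### A.5 Proof of Theorem 5

With $t$ corresponding to $\kappa$, we have
$$-\log g_\kappa(x)=\log\frac\kappa{\varphi(t)}+\frac{(x^2-t^2)_+}2,\qquad\int(x^2-t^2)_+\varphi(x)\,dx=\kappa-2t^2\Phi(-t)\le\kappa.$$
By Gibbs' inequality, every density $g\le\varphi/\kappa$ therefore satisfies, for all $\kappa'\in(0,1]$,
$$h(g)\le-\int g\log g_{\kappa'}\le H(\kappa')+\tfrac12(\kappa'/\kappa-1)_+.\tag{13}$$
From now on, let $\kappa=k/p$.

For the upper bound, take any $\hat K$ and draw $\hat\jmath$ uniformly from it. The density of $U_{\hat\jmath}$ is at most $\varphi/\kappa$. Subadditivity of entropy and (13), with $\kappa'=\kappa$, give
$$h(U_{\hat K}\mid\hat K)\le k\,h(U_{\hat\jmath}\mid\hat K,\hat\jmath)\le k\,h(U_{\hat\jmath})\le kH(\kappa).$$

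For the lower bound, first let $L=I$. The case $k=p$ is immediate, so assume $k<p$. Let $(U_j,\zeta_j)$ be independent points, uniform on the region under the graph of $\varphi$. Let $\hat K$ index the $k$ lowest points, and let $\zeta$ be the height of the next lowest.

Given $(\hat K,\zeta)$, the selected $U_j$ are independent with density $g_{\kappa'}$, where $\kappa'=\int\min(\varphi,\zeta)$. The variable $\kappa'$ is distributed as the $(k+1)$th smallest of $p$ independent uniforms. So $\kappa'/\kappa$ has mean in $[1,1+1/k]$ and variance at most $(k+1)/k^2$. Applying (13) to $g=g_\kappa$ gives
$$h_k\ge k\,\mathsf EH(\kappa')\ge kH(\kappa)-\tfrac12\sqrt{k+2}\ge kH(\kappa)-\sqrt k.$$

For general $L$, write $U=\sqrt\tau Z+U''$, with independent $Z\sim\mathsf N_p(0,I)$ and $U''\sim\mathsf N_p(0,L-\tau I)$. Apply the preceding rule to $Z$. Conditioning on $U''$ gives
$$h(U_{\hat K}\mid\hat K)\ge h(Z_{\hat K}\mid\hat K)+\frac k2\log\tau,$$
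which completes the proof. ∎
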